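\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{A Short Proof of Prescribed-time Stability for Linear Systems in Canonical Form Under Hyperbolic-tangent-like Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an unperturbed $n$-th order linear system in canonical form, Ye and Song proposed a state feedback built on a hyperbolic-tangent-like function. Their main theorem asserts global asymptotic stability for a constant gain $k>0$, and prescribed-time stability with bounded signals for the gain $k/(t_p-t)$ with $k>n$. This note gives a short, self-contained proof in which both cases follow from one estimate. A sector bound gives the decay rate of the backstepping errors, and one application of the chain rule carries this rate over to the state and the input. The same argument covers their sliding mode controller for continuous matched uncertainties with a known continuous bound.
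\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onvergence} by a deadline is the natural goal in tasks such as missile guidance \cite{Zarchan}. Finite-time stability \cite{Bhat} provides a settling time that depends on the initial state, and fixed-time stability \cite{Polyakov} provides a uniform bound on it. In prescribed-time control, introduced in \cite{Song17}, the deadline $t_p$ is a design parameter, enforced by a gain that grows without bound as $t\to t_p$. See \cite{Survey} for a survey.

Several designs place the gain $1/(t_p-t)$ directly in the virtual controls of a backstepping recursion \cite{KKK}. Pal \emph{et al.} \cite{Pal} combine it with an exponential nonlinearity. An error in their Lyapunov estimate for orders above one was pointed out in \cite{Trinh} and addressed in \cite{Reply}. Hua \emph{et al.} \cite{Hua} use damping terms that are linear in the errors, in an adaptive setting. Ye and Song \cite{YS} use a bounded, hyperbolic-tangent-like nonlinearity, and obtain asymptotic, exponential and prescribed-time regulation from a single control law.

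The difficulty in the main theorem of \cite{YS} is that the input contains the $n$-th power of the gain. It is therefore not enough that the backstepping errors tend to zero: their rate matters. The Lyapunov argument in \cite{YS} gives the rate $(t_p-t)^{k/n}$, and the state is then treated by repeatedly differentiating the solution of a reduced scalar equation (see Remark~\ref{rem:compare}). We know of no other proof of this theorem.

This note obtains the rate $(t_p-t)^{k}$ directly, after which it only remains to count powers of the gain. Section~\ref{sec:pre} establishes the rate, Section~\ref{sec:main} proves the theorem, Section~\ref{sec:unc} adds matched uncertainties, and Section~\ref{sec:con} concludes. The contributions are the following.
\begin{itemize}
\item Theorem~1 of \cite{YS} is proved in full, for the same controller and the same gains. One Lyapunov function serves both cases, and only calculus and the existence and uniqueness theorem for differential equations are used.
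\item The proof gives decay exponents for every state and for the input. With constant gain, the decay is exponential for all admissible parameters of the nonlinearity, with a prefactor that depends on the initial state.
\item The sliding mode result \cite[Theorem~3]{YS} follows in a few more lines, for Filippov solutions and a continuous uncertainty bound. The observer-based result of \cite{YS} is not considered here.
\end{itemize}

The controller and its skew-symmetric error system are those of \cite{YS}. The principle that each differentiation costs one power of the gain is familiar from \cite{Song17,Hua}. Expansions of a backstepping closed loop in the singular gain also appear in \cite{Kuang}, where they are used to exclude convergence before $t_p$. What is added here is an estimate that makes this counting sufficient for a saturating feedback.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, and $J_n$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. The class $\mathcal{KL}$ has its usual meaning, and $\cN$ is the set of positive, continuous, nondecreasing functions on $[0,\infty)$. By the mean value inequality, a smooth map $f$ on $\R^n$ with $f(\mathbf 0)=0$ satisfies
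\begin{equation}\label{mvt}
\|f(\mathbf v)\|\le c(\|\mathbf v\|)\,\|\mathbf v\|\quad\text{for some }c\in\cN,
\end{equation}
namely $c(s)=1+\max_{\|\mathbf v\|\le s}\|Df(\mathbf v)\|$.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem Statement}
The plant is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot x_i&=x_{i+1},\qquad i=1,\dots,n-1,\\
\dot x_n&=\mathbf a^{\top}\bx+u+d(\bx,t),\\
y&=C\bx,
\end{aligned}\right.
\end{equation}
with state $\bx\in\R^n$, scalar input $u$, scalar output $y$, constant coefficients $\mathbf a$ and $C$, and uncertainty $d$. Fix $t_p>0$ and let $\mu(t)=1/(t_p-t)$.

\begin{definition}
The origin of a time-invariant closed loop is globally uniformly asymptotically stable (GUAS) if, for some $\beta\in\mathcal{KL}$, all solutions satisfy $\|\bx(t)\|\le\beta(\|\bx(0)\|,t)$ on $[0,\infty)$. The origin of a closed loop defined on $[0,t_p)$ is prescribed-time GUAS (PT-GUAS) if, for some $\beta\in\mathcal{KL}$, all solutions satisfy $\|\bx(t)\|\le\beta(\|\bx(0)\|,\mu(t))$ on $[0,t_p)$.
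\end{definition}

\subsection{Hyperbolic-tangent-like Function}
The nonlinearity of \cite{YS} is the smooth function
\begin{equation}\label{h}
h(s)=\frac{e^{as}-e^{-bs}}{ae^{as}+be^{-bs}},\qquad 0<b\le a.
\end{equation}
Note that $h(0)=0$. Write $H(\bz)=[h(z_1),\dots,h(z_n)]^{\top}$.

\textit{Property 1:} \textit{$s\,h(s)\ge s^2/(1+a|s|)$ for all $s\in\R$.}

\textit{Proof:} For $s>0$, the inequality $e^{v}-1\ge v$ gives
\[
0<\frac1{h(s)}=a+\frac{a+b}{e^{(a+b)s}-1}\le a+\frac1s .
\]
The case $s<0$ follows because $-h(-s)$ is (\ref{h}) with $a$ and $b$ exchanged, and $b\le a$. $\hfill\blacksquare$

\begin{lemma}\label{lem}
Let $S$ be skew-symmetric, let $k>0$, and let $m$ be continuous and positive on an interval $I=[0,T)$, $T\le\infty$. Every solution of
\begin{equation}\label{zsys}
\dot\bz=S\bz-k\,m(t)H(\bz)
\end{equation}
exists on $I$, its norm $\rho=\|\bz\|$ is nonincreasing, and
\begin{equation}\label{decay}
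\rho(t)\le\rho_0e^{a\rho_0}E(t),\qquad E(t):=e^{-k\int_0^t m(\tau)\,d\tau},
\end{equation}
where $\rho_0=\rho(0)$.
\end{lemma}

\textit{Proof:} By uniqueness, either $\bz\equiv\mathbf 0$ or $\rho$ never vanishes. In the second case, $\bz^{\top}S\bz=0$, Property~1 and $|z_i|\le\rho$ give
\begin{equation}\label{rho}
\rho\dot\rho=-km\sum_{i=1}^n z_ih(z_i)\le-\frac{km\rho^2}{1+a\rho}.
\end{equation}
Thus $\rho$ decreases, and the solution exists on $I$. Inequality (\ref{rho}) says that $\frac{d}{dt}(\ln\rho+a\rho)\le-km$. Integrating, we get $\rho\le\rho e^{a\rho}\le\rho_0e^{a\rho_0}E$. $\hfill\blacksquare$

\section{Prescribed-time Control Without Uncertainties}\label{sec:main}
\subsection{State Feedback Controller}
Let $r\in\{0,1\}$ and $m=\mu^r$. That is, $m\equiv1$ on $I=[0,\infty)$ if $r=0$, and $m=\mu$ on $I=[0,t_p)$ if $r=1$. In both cases
\begin{equation}\label{m}
\dot m=rm^2,\qquad m(t)\ge m(0)>0 .
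\end{equation}
Written in components, with $z_0=\phi_0=0$ and $i=1,\dots,n$, the controller of \cite{YS} is
\begin{align}
z_i&=x_i+\phi_{i-1},\quad
\phi_i=\dot\phi_{i-1}+z_{i-1}+km\,h(z_i),\label{rec}\\
u&=-\mathbf a^{\top}\bx-\phi_n .\label{u}
\end{align}
Here $\dot\phi_{i-1}=\partial_t\phi_{i-1}+\sum_{l<i}x_{l+1}\partial_{x_l}\phi_{i-1}$. By induction, $\phi_i$ is a smooth function of $(x_1,\dots,x_i,t)$ that vanishes at $\bx=\mathbf 0$. So $\bx\mapsto\bz$ is a smooth change of coordinates that fixes the origin, with smooth inverse obtained by solving successively for $x_1,\dots,x_n$.

By the \emph{closed-loop signals} we mean $u$, $y$ and, for $1\le i\le n$, the quantities $x_i$, $\dot x_i$, $z_i$, $\dot z_i$, $\phi_i$, $\dot\phi_{i-1}$ and $km\,h(z_i)$.

\subsection{Stability Analysis}
The following statement contains \cite[Theorem~1]{YS}.

\begin{theorem}\label{thm1}
Consider (\ref{sys}) with $d\equiv0$ under the control law (\ref{u}), with any $0<b\le a$, and write $s_0=\|\bx(0)\|$. In each case below, every solution exists on $I$, all closed-loop signals are bounded, and the stated estimates hold on $I$ with a function $c\in\cN$ that does not depend on the solution.
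\begin{itemize}
\item[$1)$] If $r=0$ and $k>0$, the origin is \textbf{GUAS}, and the state and the output decay exponentially:
\begin{equation}\label{exp}
\|\bx(t)\|+|y(t)|\le c(s_0)s_0\,e^{-kt}.
\end{equation}
\item[$2)$] If $r=1$ and $k>n$, the origin is \textbf{PT-GUAS}, all closed-loop signals tend to zero as $t\to t_p$, and
\begin{align}
|x_i(t)|&\le c(s_0)s_0\,(t_p-t)^{k-i+1},\label{ptx}\\
|u(t)|&\le c(s_0)s_0\,(t_p-t)^{k-n}.\label{ptu}
\end{align}
\end{itemize}
\end{theorem}

\textit{Proof:} Put $z_{n+1}=0$. By (\ref{rec}) and (\ref{u}), $\dot x_i=z_{i+1}-\phi_i$ for $1\le i\le n$, and hence
\begin{equation}\label{zi}
\dot z_i=z_{i+1}-z_{i-1}-km\,h(z_i).
\end{equation}
This is (\ref{zsys}) with $S=J_n-J_n^{\top}$. So Lemma~\ref{lem} applies, and $\bz$ and $\bx$ exist on $I$.

Let $\cP_j$ be the vector space of polynomials $\sum_{l=0}^{j}m^lf_l(\bz)$ in the gain, with coefficients $f_l$ that are smooth on $\R^n$ and vanish at $\mathbf 0$. For such a coefficient $f$, (\ref{zsys}) and (\ref{m}) give
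\begin{equation}\label{chain}
\frac{d}{dt}\big(m^lf\big)=m^l\,\nabla f^{\top}S\bz+m^{l+1}\big(lrf-k\nabla f^{\top}H\big).
\end{equation}
Both new coefficients are smooth and vanish at $\mathbf 0$, so differentiation maps $\cP_j$ into $\cP_{j+1}$. Induction in (\ref{rec}), starting from $\phi_0=0$, now shows that
\begin{equation}\label{deg}
\dot\phi_{i-1},\ \phi_i\in\cP_i,\qquad x_i=z_i-\phi_{i-1}\in\cP_{i-1}.
\end{equation}
Consequently every closed-loop signal lies in $\cP_n$.

Let $p\in\cP_j$. Apply (\ref{mvt}) to the coefficients of $p$, using $m\ge m(0)$, and to the map $\bx(0)\mapsto\bz(0)$. This gives $c_1,c_2\in\cN$ with
\begin{equation}\label{lip}
|p|\le c_1(\rho)\,m^j\rho,\qquad \rho_0\le c_2(s_0)s_0 .
\end{equation}
By Lemma~\ref{lem}, $c_1(\rho)\rho\le c_1(\rho_0)e^{a\rho_0}\rho_0E$. Therefore, for some $c\in\cN$,
\begin{equation}\label{master}
\boxed{\ |p(t)|\le c(s_0)s_0\;m(t)^jE(t)\ }
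\end{equation}
on $I$. There are finitely many signals, so one $c$ serves for all of them. We enlarge it by constant factors when needed.

\textit{1) GUAS:} For $r=0$ the closed loop is time-invariant and $m^jE=e^{-kt}$. So (\ref{master}) bounds all signals and gives (\ref{exp}). Take $\beta(s,t)=c(s)s\,e^{-kt}$.

\textit{2) PT-GUAS:} For $r=1$ we have $m^jE=t_p^{-k}(t_p-t)^{k-j}$. Since $j\le n<k$, all signals are bounded and tend to zero, and (\ref{deg}) and (\ref{master}) give (\ref{ptx}) and (\ref{ptu}). Finally, every $x_i$ lies in $\cP_{n-1}$, so $\|\bx\|\le c(s_0)s_0\,\mu^{n-1-k}$. As $\mu\ge(1+\mu)/(1+t_p)$, we may take the $\mathcal{KL}$ function
\begin{equation}\label{beta}
\beta(s,\tau)=c(s)s\Big(\frac{1+t_p}{1+\tau}\Big)^{k-n+1}.
\end{equation}
$\hfill\blacksquare$

\begin{remark}\label{rem:compare}
The proof in \cite{YS} uses separate Lyapunov functions for the two cases, an approximation $H(\bz)\approx\bz$ for the exponential claim, and a scalar comparison lemma. For $r=1$ it keeps only the largest term of $\sum_i|z_i|h(|z_i|)$, which lowers the exponent from $k$ to $k/n$. It then drops $z_2$ from $\dot z_1=z_2-k\mu h(z_1)$, and differentiates $n$ times the resulting relation
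\[
e^{ax_1}-e^{-bx_1}=\big(e^{ax_1(0)}-e^{-bx_1(0)}\big)(1-t/t_p)^k
\]
(see (19)--(22) in the arXiv version). This relation is not exact for $n\ge2$: if $x_1(0)=0\ne x_2(0)$, it would force $x_1\equiv0$. An asymptotic version could be differentiated only with further estimates. Since (\ref{rho}) keeps every term of the sum, none of these steps is needed here.
\end{remark}

\begin{remark}
Estimate (\ref{exp}) does not require $a$ and $b$ to be small. The particular bound $\rho\le\rho_0e^{-kt/2}$, given in \cite{YS} for $r=0$ and small $a,b$, also follows from (\ref{rho}) as soon as $a\rho_0\le1$. This condition holds on any bounded set of initial states when $a$ is small enough. Indeed, $h=q/(1+aq)$ with $q(s)=\int_0^se^{(a+b)v}dv$. So, as $a\to0$, $h$ tends to the identity with all derivatives, uniformly on compact sets, and $\rho_0$ stays bounded. The function $c$ in (\ref{exp}) cannot in general be replaced by a constant, because $|\dot x_1|\le k/b$ when $n=1$.
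\end{remark}

\begin{remark}
Estimate (\ref{master}) holds for every $k>0$. For $r=1$, it shows that $k>n-1$ already gives PT-GUAS, and that $k\ge n$ gives bounded signals. The strict inequality $k>n$ makes all signals tend to zero.
\end{remark}

\begin{example}
For the double integrator with $r=1$, the expansions in the proof are $x_1=z_1$, $x_2=z_2-k\mu h(z_1)$ and
\begin{align*}
u={}&-z_1-k\mu\big(h(z_2)+h'(z_1)z_2\big)\\
&+k\mu^2h(z_1)\big(kh'(z_1)-1\big).
\end{align*}
Take $k=3$. The exponent $k/n=3/2$ would give only $u=O(\mu^{1/2})$. Lemma~\ref{lem} gives $\bz=O(\mu^{-3})$, and hence $u=O(t_p-t)$.
\end{example}

\section{Prescribed-time Control With Uncertainties}\label{sec:unc}
Suppose now that $F(\bx,t)=\mathbf a^{\top}\bx+d(\bx,t)$ is unknown and continuous, and that $|F(\bx,t)|\le\bar d(\bx)$ for a known continuous function $\bar d$. With $r=1$ and the functions in (\ref{rec}), the sliding mode controller of \cite{YS} is
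\begin{equation}\label{smc}
u=-\bar d(\bx)\operatorname{sign}(z_n)-\dot\phi_{n-1}-k\mu h(z_n).
\end{equation}
Solutions are understood in the sense of Filippov: they are locally absolutely continuous and satisfy the equations almost everywhere, with $\operatorname{sign}(0)\in[-1,1]$. Such solutions exist locally and can be continued as long as they remain bounded \cite{Filippov}.

\begin{theorem}\label{thm2}
Under these assumptions, let $k>n$. Every solution of (\ref{sys}), (\ref{smc}) extends to $[0,t_p)$ and satisfies (\ref{ptx}) and $|z_n(t)|\le c(s_0)s_0(t_p-t)^k$, for some $c\in\cN$ that does not depend on the solution. The origin is PT-GUAS, and $u$ is bounded.
\end{theorem}

\textit{Proof:} Equation (\ref{zi}) is unchanged for $i<n$. For $i=n$, its right-hand side gains the term $w=z_{n-1}+F-\bar d\operatorname{sign}(z_n)$, and $z_nw\le z_nz_{n-1}\le\rho^2$. So (\ref{rho}) is replaced by
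\[
\dot\rho\le\rho-\frac{k\mu\rho}{1+a\rho}\quad\text{almost everywhere}.
\]
This includes the set where $\rho=0$, on which $\dot\rho=0$ almost everywhere. Hence $\rho\le R:=e^{t_p}\rho_0$, and the solution extends to $[0,t_p)$. The function $V=\rho e^{a\rho}$ satisfies $\dot V\le(1+aR-k\mu)V$, so
\[
\rho(t)\le e^{(1+aR)t_p}\rho_0e^{a\rho_0}E(t).
\]
The expansions (\ref{deg}) are identities between functions of $(\bx,t)$, because a solution of the unperturbed closed loop passes through every point. So (\ref{lip}) still applies to $z_n\in\cP_0$, to $x_i\in\cP_{i-1}$ and to $\dot\phi_{n-1}+k\mu h(z_n)\in\cP_n$. With the two bounds on $\rho$ above, it gives (\ref{master}) for these quantities. The stated estimates follow, and PT-GUAS follows as in (\ref{beta}). The remaining term of (\ref{smc}) is bounded, since $\bx$ is bounded and $\bar d$ is continuous. $\hfill\blacksquare$

\section{Conclusions}\label{sec:con}
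The state feedback theorem of Ye and Song follows from two facts. The function $\|\bz\|e^{a\|\bz\|}$ decays at least as fast as $\|\bz\|$ would under linear feedback, and every closed-loop signal is a polynomial of degree at most $n$ in the gain, with smooth coefficients that vanish at $\bz=\mathbf 0$. The only properties of $h$ used in Theorems~\ref{thm1} and \ref{thm2} are smoothness, $h(0)=0$ and Property~1, so both theorems hold for any nonlinearity with these properties.

\end{document}
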